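\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\EXP}{\textsf{EXP}}
\newcommand{\Acc}{\mathrm{Acc}}
\newcommand{\gt}[1]{\mathsf{#1}}
\newcommand{\ent}[1]{\langle #1\rangle}

\title{Discrete Poorman Bidding Games with Rewards:\\
Undecidability When Ties Favor the Safety Player}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a discrete poorman bidding game with rewards (DPBGr), two players bid
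integer amounts for the right to move a token along a graph. The winning bid
goes to the bank, and vertices replenish the budgets. The main theorem of a
recent paper by Pinkas states that the threshold problem for reachability
DPBGr is in \EXP. We give no simpler proof of that theorem, because it is
false. When ties favor the safety player, a rule that the theorem covers, the
problem is undecidable, even with fixed initial budgets and rewards of at
most~$32$. Under the same rule there is a single game for which the problem
is outside \EXP{} when only the budgets, in binary, are the input. For this
rule we also give short proofs of the \EXP{} bound in two restricted
settings: when a bound on the number of rounds is given in binary, and when
at most one player receives rewards.
\end{abstract}

\section{Introduction}

In a bidding game, two players move a token along a directed graph and hold
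an auction before each move to decide who makes it~\cite{LLPSU}. Under
\emph{poorman} bidding the winner pays the bank, and under \emph{discrete}
bidding all amounts are integers~\cite{DP,AMSTZ}. One player, Roxy, wants
the token to reach a target, and the other, Sam, wants to prevent this. The
basic algorithmic task is to find the \emph{threshold}, the least budget with
which Roxy wins against a given budget of Sam.

Pinkas~\cite{Pinkas} extended discrete poorman games with \emph{rewards},
collected whenever the token enters a vertex. Budgets can then grow, so
infinitely many configurations may be reachable. The main theorem of that
paper~\cite[Section~5]{Pinkas} asserts that comparing a budget with the
threshold is nevertheless in \EXP{} when budgets are written in binary. It is
asserted for all tie-breaking rules under which the games are determined.
These include the rule that Sam wins every tie, which that paper uses in its
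examples and which we use throughout.

The argument in~\cite{Pinkas} rests on the idea that, once budgets are large,
little matters except their ratio. The following example suggests why their
exact values matter too. We write $x$ for Roxy's budget and $y$ for Sam's.

\begin{example}[Multiplying both budgets by $2/3$]\label{ex:mul}
Suppose that Roxy wins from a vertex $z$ exactly when $2x\ge 3y$, and from a
vertex $z'$ exactly when $3x\ge y$. Let $g$ have successors $z$ and $g'$, and
let $g'$ have successors $z'$ and $h$. Start at $g$ with budgets $(3m,3m)$.
If Roxy bids less than $m$, Sam can match her bid, move to $z$ and win. So
she pays $m$ and moves to $g'$ with budgets $(2m,3m)$. If Sam now bids less
than $m$, Roxy can bid $m$, move to $z'$ and win. So he pays $m$, and the
token reaches $h$ with budgets $(2m,2m)$.
\end{example}

Two equal budgets can thus serve as one register. Bidding multiplies the
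register by fractions, and rewards add constants to it. We show that these
operations suffice to simulate a two-counter machine.

Besides~\cite{Pinkas}, the closest work is that of Avni et al.~\cite{AMSTZ}
on discrete poorman games without rewards, where only finitely many
configurations are reachable. Their race games realize rational threshold
slopes up to rounding, and our linear tests are an exact counterpart. Bidding
games with charging~\cite{AGHM} have rewards, but bids are continuous and
budgets are renormalized in every round.

Several ingredients of our reduction are borrowed. Storing counters as prime
exponents and updating them by fractions is due to Minsky~\cite{Minsky} and
Conway~\cite{Conway}. A spare prime that makes the register monotone appears,
for instance, in~\cite{Dud}. Letting a player raise a counter at will before
it runs down is the pattern of the existential countdown games
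of~\cite{JOS}. Tie-breaking is used to imitate turn-based moves
in~\cite{AAH}, and punishing a deviation by moving to a test is a standard
device in reductions to games. Our contribution is to implement exact
register operations by poorman bidding.

With ties broken in Sam's favor, we prove the following.
\begin{itemize}
\item The threshold problem is undecidable (Theorem~\ref{thm:undec}). This
refutes the \EXP{} bound when the game is part of the input.
\item For every computable time bound, some fixed game has a threshold
problem that cannot be solved within that bound (Theorem~\ref{thm:fixed}).
This refutes the \EXP{} bound when only the budgets are the input.
\item The \EXP{} bound does hold if the number of rounds is bounded by a
binary input, or if at most one player receives rewards
(Theorem~\ref{thm:exp}).
\end{itemize}
We use no result of~\cite{Pinkas} and nothing about continuous bidding.

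\section{Preliminaries}

\paragraph{Two-counter machines}
A \emph{two-counter machine} $M$ has two counters over $\N=\{0,1,\dots\}$,
which we name $c_3$ and $c_5$, and finitely many instructions. Each
instruction has one of the following forms, with $p\in\{3,5\}$:
\begin{itemize}
\item \emph{increment:} add $1$ to $c_p$ and go to $\ell'$;
\item \emph{branch:} if $c_p=0$, go to $\ell'$; otherwise subtract $1$ from
$c_p$ and go to $\ell''$.
\end{itemize}
The \emph{run} of $M$ is the infinite sequence $\ell_0,\ell_1,\dots$ of
instructions visited from the initial instruction $\ell_0$ with both counters
zero. Halting is modeled by an increment instruction $\gt{halt}$ that goes to
itself.

We use two standard consequences of Minsky's step-by-step simulation of
Turing machines~\cite[Chapter~14]{Minsky}.
\begin{enumerate}
\item[(M1)] Deciding whether the run of a given $M$ visits $\gt{halt}$ is
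$\Sigma^0_1$-complete. In particular, it is undecidable.
\item[(M2)] Given a Turing machine that prints a finite or infinite sequence
of symbols $\gt{yes}$ and $\gt{no}$, one can compute a two-counter machine
with instructions $\gt{yes}$ and $\gt{no}$ whose occurrences in its run spell
the same sequence.
\end{enumerate}
For Theorem~\ref{thm:fixed} we also use Kleene's recursion
theorem~\cite[Chapter~11]{Rogers}, in the form that a Turing machine may be
defined with access to its own description. We write $\nu_p(n)$ for the
exponent of the prime $p$ in $n\ge1$.

\paragraph{Energy games}
An \emph{energy game} is a turn-based game on a finite graph with integer
edge weights. One player must keep an initial credit plus the sum of the
traversed weights nonnegative forever. These games are determined. With $N$
vertices, $K$ edges and weights of absolute value at most $W$, the least
sufficient credit (possibly infinite) can be computed in $O(NKW)$
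steps~\cite{BCDGR}. We need this only in Section~\ref{sec:exp}.

\section{Bidding games with rewards}

\begin{definition}[Reachability DPBGr~\cite{Pinkas}]
A game $\G=(V,E,r_r,r_s,t)$ consists of a finite directed graph in which
every vertex has a successor, reward functions $r_r,r_s\colon V\to\N$, and a
target $t\in V$. In a \emph{configuration} $(v,B_r,B_s)$ the token is at $v$,
Roxy holds $B_r\in\N$ and Sam holds $B_s\in\N$. In each round the players
simultaneously name a successor of $v$ and a bid in $\N$ that they can
afford. The higher bid wins the round, and \emph{Sam wins ties}. The winner
pays the winning bid to the bank, and the loser pays nothing. The token moves
to the successor $u$ named by the winner, and the players receive $r_r(u)$
and $r_s(u)$.
\end{definition}

A strategy maps histories to such choices. Roxy \emph{wins from} a
configuration if she has a strategy all of whose plays visit $t$. Sam wins
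from it if he has a strategy none of whose plays does. The threshold
$th_v(B_s)$ is the least $B_r$ such that Roxy wins from $(v,B_r,B_s)$, or
$\infty$ if there is none. Since she can ignore extra money, she wins exactly
when $B_r\ge th_v(B_s)$.

\begin{problem}[Threshold problem]
Given $\G$, a vertex $v$, and budgets $B_r,B_s$ in binary, decide whether
$B_r\ge th_v(B_s)$.
\end{problem}

It is convenient to record budgets just before rewards are collected.

\begin{notation}
We write $\ent{v,x,y}$ for the configuration $(v,x+r_r(v),y+r_s(v))$, and say
that $v$ is \emph{entered with} $(x,y)$. The \emph{reward of} $v$ is the pair
$(r_r(v),r_s(v))$. Every game we construct contains the target $t$ and a
further vertex $\bot$. Each of the two has reward $(0,0)$ and is its own only
successor.
\end{notation}

\section{Computing with budgets}

A \emph{test} for a condition $\varphi(x,y)$ is a vertex, written
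$[\varphi]$, such that Roxy wins from $\ent{[\varphi],x,y}$ if $\varphi(x,y)$
holds and Sam wins otherwise. We say accordingly that the test is
\emph{passed} or \emph{failed}.

\begin{claim}[Linear tests]\label{clm:tests}
For integers $a\ge1$ and $b,c\ge0$ one can construct a test $[x\ge y+c]$ with
reward $(1,c)$, and a test $[ax\ge by]$ that uses only rewards $0$ and $1$.
\end{claim}

\begin{proof}
For $[x\ge y+c]$, take reward $(1,c)$ and successors $t$ and $\bot$. One
round decides the game. Roxy can secure it if $x+1>y+c$, and Sam can
otherwise.

For $[ax\ge by]$ we follow Euclid's algorithm, by induction on $a+b$. If
$b=0$, take $t$.

If $b\ge a$, take reward $(1,0)$ and successors $\bot$ and
$z=[ax\ge(b-a)y]$. When $ax\ge by$ we have $x\ge y$. Roxy bids $y+1$ for $z$,
which is entered with $(x-y,y)$ and passed. When $ax<by$, Sam bids $y$ for
$\bot$. If Roxy outbids him, she keeps $x'\le x-y$. Then $ax'<(b-a)y$, so Sam
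wins from both successors.

If $0<b<a$, take reward $(0,0)$ and successors $t$ and $z=[(a-b)x\ge by]$.
When $ax\ge by$, Roxy bids $x$ for $t$. If Sam wins the round, he keeps
$y'\le y-x$. Then $by'\le(a-b)x$, so Roxy wins from both successors. When
$ax<by$ we have $y>x$. Sam bids $x$ for $z$, which is entered with $(x,y-x)$
and failed.
\end{proof}

Clearing denominators allows rational $a>0$ and $b\ge0$. We next describe the
register operations that we will implement.

\begin{definition}[Program]
A \emph{program} is a finite set of \emph{gates}, each of one of the forms
below. The arguments $h,h_i$ are gates of the program, $k\in\N$, and
$\alpha\in[\frac12,1)$ is rational. Gates may refer to each other cyclically,
but every cycle must contain an $\gt{or}$ gate. The sets $\Acc(g)$ of
\emph{accepted} numbers are the least sets of positive integers that satisfy
the following rules.
\begin{center}
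\begin{tabular}{l|l}
gate $g$ & $n\in\Acc(g)$ if and only if\\\hline
$\gt{all}$ & $n\ge1$\\
$\gt{one}$ & $n=1$\\
$\gt{and}(h_1,h_2)$ & $n\in\Acc(h_1)$ and $n\in\Acc(h_2)$\\
$\gt{or}_k(h_1,\dots,h_j)$ & $n+k\in\Acc(h_i)$ for some $i$\\
$\gt{mul}_\alpha(h)$ & $\alpha n$ is an integer and $\alpha n\in\Acc(h)$
\end{tabular}
\end{center}
Thus every fact $n\in\Acc(g)$ has a finite derivation by these rules. Its
\emph{rank} is the least height of such a derivation.
\end{definition}

\begin{definition}[Game of a program]
The game has a vertex for each gate, an auxiliary vertex $g'$ for each
$\gt{mul}$ gate $g$, and the tests named below. The vertex of an $\gt{all}$
gate is a test $[x\ge y]$. The other vertices are as follows.
\begin{center}
\begin{tabular}{l|c|l}
vertex & reward & successors\\\hline
$\gt{one}$ & $(3,0)$ & $[x\ge y+1]$, $[x\ge y+6]$\\
$\gt{and}(h_1,h_2)$ & $(0,0)$ & $h_1$, $h_2$\\
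$\gt{or}_k(h_1,\dots,h_j)$ & $(2k+1,k)$ &
  $h_1,\dots,h_j$, $[x\ge y+1]$, $[x\ge y+2k+2]$\\
$g=\gt{mul}_\alpha(h)$ & $(0,0)$ & $g'$, $[\alpha x\ge y]$\\
its auxiliary vertex $g'$ & $(0,0)$ & $h$, $[x\ge(2\alpha-1)y]$
\end{tabular}
\end{center}
For a gate $g$, the entry $\ent{g,x,y}$ is \emph{good} if $x>y$, or if
$x=y\in\Acc(g)$. It is \emph{bad} if $x<y$, or if $x=y\ge1$ and
$y\notin\Acc(g)$.
\end{definition}

The next two claims say that the player who enters a gate richer wins, and
that equal positive budgets run the program.

\begin{claim}\label{clm:sam}
Sam wins from every bad entry.
\end{claim}

\begin{proof}
Let $\ent{g,x,y}$ be bad, so $x\le y$ and $y\ge1$. If $g=\gt{all}$, then
$x<y$ and $g$ is a failed test. For the other gates we show that Sam can
force, within two rounds, a failed test or another bad entry. This suffices,
because a play that stays among gates and auxiliary vertices never
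visits~$t$.

\emph{Case $\gt{one}$.} Either $y\ge2$ or $(x,y)=(0,1)$. Sam bids
$\min(2,y)$ for $[x\ge y+6]$. If he wins the round, Roxy leads by at most
$5$, and the test is failed. If she wins it, she keeps at most $y$, and both
tests are failed.

\emph{Case $\gt{and}$.} Some $\ent{h_i,x,y}$ is bad, and Sam bids $0$ for
this $h_i$. If Roxy wins the round, she pays at least $1$ and keeps less than
$y$, so either successor gives a bad entry.

\emph{Case $\gt{or}_k$.} The budgets after the reward are $(x+2k+1,y+k)$. Sam
bids $k$ for $[x\ge y+2k+2]$. If he wins the round, the test is entered with
$(x+2k+1,y)$ and failed. If Roxy wins it, the budgets become $(x',y+k)$ with
$x'\le x+k\le y+k$, so both tests are failed. Every $\ent{h_i,x',y+k}$ is
bad: the equality $x'=y+k$ forces $x=y$, hence $y\notin\Acc(g)$ and
$y+k\notin\Acc(h_i)$.

\emph{Case $\gt{mul}_\alpha$.} At $g$, Sam bids
$\lceil(1-\alpha)y\rceil-1\ge0$ for $[\alpha x\ge y]$. If he wins the round,
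he keeps more than $\alpha y\ge\alpha x$, and the test is failed. Otherwise
Roxy keeps
\begin{equation}\label{eq:sam}
x'\le x-(1-\alpha)y\le\alpha y .
\end{equation}
If she moves to the test, it is failed, as $\alpha x'<y$. So suppose that she
moves to $g'$, where Sam bids $\lfloor(1-\alpha)y\rfloor$ for $h$.

If Roxy wins this second round, she pays more than $(1-\alpha)y$ and keeps
less than $(2\alpha-1)y<y$. The test after $g'$ is then failed, and an entry
to $h$ is bad. If Sam wins it, $h$ is entered with $(x',y')$, where
$y'\ge\alpha y\ge x'$. This entry is also bad. Indeed, $x'=y'$ forces
equality throughout~\eqref{eq:sam}, so $x=y\notin\Acc(g)$ and
$0<y'=\alpha y\notin\Acc(h)$.
\end{proof}

\begin{claim}\label{clm:roxy}
Roxy wins from every good entry.
\end{claim}

\begin{proof}
Let $\ent{g,x,y}$ be good, so $x\ge y$. We show that Roxy can force, within
two rounds, one of the following outcomes:
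\begin{enumerate}
\item[(i)] a passed test;
\item[(ii)] a gate entered with $(x',y')$, where $x'>y'$ and $y'\le y$, and
moreover $y'<y$ if $g$ is an $\gt{or}$ gate;
\item[(iii)] only when $x=y$: a gate $h$ entered with $(n,n)$, where
$n\in\Acc(h)$ has smaller rank than $y\in\Acc(g)$.
\end{enumerate}
Outcomes (ii) and (iii) are good entries, so she can repeat this. Outcome
(iii) cannot occur after (ii), and it lowers the rank, so it occurs finitely
often. An infinite sequence of outcomes (ii) would pass infinitely many
$\gt{or}$ gates, since every cycle contains one, and would make Sam's budget
negative. Hence (i) eventually occurs, and Roxy wins.

\emph{Case $\gt{all}$.} The gate itself is a passed test.

\emph{Case $\gt{one}$.} If $x=y=1$, Roxy bids $2$ and enters $[x\ge y+1]$
with $(2,1)$. If $x>y$, she bids $3$ for the same test. If she wins the
round, it is entered with $(x,y)$ and passed. If Sam wins the round, she
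leads by at least $7$, and both tests are passed.

\emph{Case $\gt{and}$.} Roxy bids $0$, and Sam moves to some $h_i$. The
outcome is (iii) if $x=y$ and he pays nothing, and (ii) otherwise.

\emph{Case $\gt{or}_k$.} Roxy bids $k+1$. She names $[x\ge y+1]$ if $x>y$,
and otherwise the gate $h_i$ used in a derivation of $y\in\Acc(g)$ of least
height. If she wins the round, that vertex is entered with $(x+k,y+k)$,
giving (i) or (iii). If Sam wins it, the budgets become $(x+2k+1,y')$ with
$y'\le y-1$. She then leads by at least $2k+2$, so every successor gives (i)
or (ii).

\emph{Case $\gt{mul}_\alpha$.} Let $d=x-y$, let $m\in\{0,\dots,y\}$ be an
integer nearest to $\alpha y$, and let $b=y-m$. If $d=0$, then $\alpha y$ is
an integer, so in all cases $|m-\alpha y|\le d/2$. Together with
$\alpha\ge\frac12$, this gives
\begin{equation}\label{eq:roxy}
\alpha x\ge\alpha y+\tfrac d2\ge m
\qquad\text{and}\qquad
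x-2b=d+2m-y\ge(2\alpha-1)y\ge0 .
\end{equation}
At $g$, Roxy bids $b$ for $g'$. At $g'$, she bids $b$ for
$[x\ge(2\alpha-1)y]$. By~\eqref{eq:roxy} she can afford both bids. The token
leaves these two vertices in one of three ways.
\begin{itemize}
\item It enters $[\alpha x\ge y]$. Then Sam won at $g$, so Roxy holds $x$ and
he holds at most $m$. The test is passed by~\eqref{eq:roxy}.
\item It enters $[x\ge(2\alpha-1)y]$. Roxy holds at least $x-2b$ and Sam at
most $y$. The test is passed by~\eqref{eq:roxy}.
\item It enters $h$. Then Sam won at $g'$, so Roxy holds at least $x-b=m+d$
and he holds at most $m$. This is (ii), unless $d=0$ and both hold
$m=\alpha y$, which is (iii).\qedhere
\end{itemize}
\end{proof}

\section{Simulation of counter machines via DPBGr}

It remains to write suitable programs. Nested expressions below stand for
fresh gates.

\begin{notation}
We allow $\gt{mul}_\alpha$ for every rational $\alpha\in(0,1)$. Write
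$\alpha=\alpha'2^{-j}$ with $\alpha'\in[\frac12,1)$, and follow
$\gt{mul}_{\alpha'}$ by $j$ gates $\gt{mul}_{1/2}$. The acceptance rule is
unchanged, because all intermediate values are integers whenever $\alpha n$
is. For $q\ge2$, the gates
\[
\gt{Div}_q=\gt{mul}_{1/q}(\gt{all}),\qquad
\gt{NonDiv}_q=\gt{or}_0\bigl(\gt{or}_1(\gt{Div}_q),\dots,
\gt{or}_{q-1}(\gt{Div}_q)\bigr)
\]
accept the multiples and the non-multiples of $q$, respectively.
\end{notation}

We store the counters in the exponents of $3$ and $5$. A $\gt{mul}$ gate can
only decrease the register, so each step of the machine will also consume a
factor $16$.

\begin{claim}[Simulation]\label{clm:sim}
Let $M$ be a two-counter machine with run $\ell_0,\ell_1,\dots$, and let $F$
be a set of its instructions. One can compute a program with a gate $S^F$
such that, for every $n\ge1$ coprime to $15$,
\[
n\in\Acc(S^F)\iff \ell_{\lfloor\nu_2(n)/4\rfloor}\in F .
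\]
All gates $\gt{or}_k$ of the program have $k\le15$.
\end{claim}

\begin{proof}
For each instruction $\ell$, let $S_\ell$ be an $\gt{or}_0$ gate with the
following arguments:
\begin{itemize}
\item if $\ell$ is an increment of $c_p$, the gate
$\gt{mul}_{p/16}(S_{\ell'})$;
\item if $\ell$ is a branch on $c_p$, the two gates
\[
\gt{and}\bigl(\gt{NonDiv}_p,\gt{mul}_{1/16}(S_{\ell'})\bigr)
\qquad\text{and}\qquad \gt{mul}_{1/(16p)}(S_{\ell''});
\]
\item in addition, if $\ell\in F$, the gate $\gt{NonDiv}_{16}$.
\end{itemize}
Every cycle contains some $S_\ell$, so this is a program. We show by
induction on $\nu_2(n)$ that $S_\ell$ accepts $n\ge1$ exactly when $M$,
started at $\ell$ with $c_3=\nu_3(n)$ and $c_5=\nu_5(n)$, is at an
instruction of $F$ after $\lfloor\nu_2(n)/4\rfloor$ steps.

If $16\nmid n$, none of $pn/16$, $n/16$ and $n/(16p)$ is an integer, so $n$
is accepted exactly when $\ell\in F$. If $16\mid n$, then $\gt{NonDiv}_{16}$
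rejects $n$. An increment passes $pn/16$ to $S_{\ell'}$. A branch passes
$n/16$ to $S_{\ell'}$ if $p\nmid n$, and $n/(16p)$ to $S_{\ell''}$ if
$p\mid n$, while its other argument rejects. In each case $\nu_2$ drops by
$4$, and the instruction and the exponents $\nu_3,\nu_5$ change as in one
step of $M$. This completes the induction. Take $S^F=S_{\ell_0}$.
\end{proof}

\begin{theorem}\label{thm:undec}
The threshold problem for reachability DPBGr with ties broken in Sam's favor
is undecidable. This holds even when all rewards are at most $32$ and
$(B_r,B_s)=(32,16)$.
\end{theorem}

\begin{proof}
Given $M$, add to the program of Claim~\ref{clm:sim} the gate
\[
P=\gt{or}_{15}\bigl(P,\;S^{\{\gt{halt}\}}\bigr).
\]
Then $1\in\Acc(P)$ exactly when $S^{\{\gt{halt}\}}$ accepts $1+15j$ for some
$j\ge1$. Such numbers are coprime to $15$, so in that case $M$ halts.
Conversely, if $M$ halts, then $\ell_T=\gt{halt}$ for some $T\ge1$. The
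number $16^T$ is then accepted by $S^{\{\gt{halt}\}}$ and has the form
$1+15j$.

In the game of this program all rewards are at most $2\cdot15+2=32$, and
$\ent{P,1,1}=(P,32,16)$. By Claims~\ref{clm:sam} and~\ref{clm:roxy}, Roxy
wins from this configuration if $M$ halts, and Sam wins otherwise. Now
apply~(M1).
\end{proof}

\begin{remark}[Where the argument for \EXP{} breaks]
The proof in~\cite[Section~5]{Pinkas} derives a ceiling on the budgets by
declaring certain loops suboptimal. These include loops through ``flat''
vertices in which both budgets grow and Roxy's share of the gain is at most
the continuous threshold ratio. The self-loop at $P$ shows what goes wrong
when her share equals that ratio. The two winning regions at $P$ meet along
the diagonal $x=y$, and each turn of the loop takes $(n,n)$ to $(n+15,n+15)$.
The ratio does not improve, but the factorization of $n$ changes. Roxy needs
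the loop to reach a value of $n$ with enough factors $16$ for the entire
computation of $M$.
\end{remark}

The statement in~\cite{Pinkas} could also be read with the game fixed and
only the budgets as input. It fails under this reading too.

\begin{theorem}\label{thm:fixed}
For every computable $f\colon\N\to\N$ there are a reachability DPBGr with
ties broken in Sam's favor and a vertex $L$ with the following property. Any
Turing machine that decides $B_r\ge th_L(B_s)$, given the binary encoding $w$
of $(B_r,B_s)$, takes more than $f(|w|)$ steps on infinitely many inputs. In
particular, for $f(m)=2^{2^m}$ this problem is not in \EXP.
\end{theorem}

\begin{proof}
Consider the gates
\begin{align*}
\gt{Pow}&=\gt{or}_0\bigl(\gt{one},\gt{mul}_{1/2}(\gt{Pow})\bigr),\\
\gt{Odd}&=\gt{or}_1\bigl(\gt{mul}_{1/2}(\gt{or}_0(\gt{Div}_2,\gt{Odd}))\bigr),\\
\gt{NonPow}&=\gt{or}_0\bigl(\gt{Odd},\gt{mul}_{1/2}(\gt{NonPow})\bigr).
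\end{align*}
The first accepts the powers of two. The second accepts $n$ exactly when $n$
is odd and $(n+1)/2$ is even or is again accepted. By minimality it rejects
$1$, and by induction it accepts every odd $n\ge3$. Hence the third accepts
exactly the numbers that are not powers of two.

Let $M$ be a two-counter machine with instructions $\gt{yes}$ and $\gt{no}$,
and call their occurrences in its run \emph{answers}. Let $F$ consist of all
instructions except $\gt{no}$, and put
\begin{align*}
\gt{Yes}&=\gt{and}\bigl(\gt{Pow},S^{\{\gt{yes}\}}\bigr),\qquad
\gt{NotNo}=\gt{or}_0\bigl(\gt{NonPow},S^{F}\bigr),\\
L&=\gt{or}_0\bigl(\gt{Yes},\;\gt{and}(\gt{NotNo},\gt{or}_1(L))\bigr).
\end{align*}
Label each number $2^i$ with the instruction $\ell_{\lfloor i/4\rfloor}$, and
leave all other numbers unlabeled. By Claim~\ref{clm:sim}, $\gt{Yes}$ accepts
exactly the numbers labeled $\gt{yes}$, and $\gt{NotNo}$ rejects exactly
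those labeled $\gt{no}$. So $L$ accepts $n$ exactly when a scan of
$n,n+1,\dots$ meets a label $\gt{yes}$ before any label $\gt{no}$. Since $L$
has reward $(1,0)$, Claims~\ref{clm:sam} and~\ref{clm:roxy} give, for all
$T\in\N$,
\begin{equation}\label{eq:scan}
16^T+1\ge th_L(16^T)\iff
\text{the first answer in $\ell_T,\ell_{T+1},\dots$ exists and is $\gt{yes}$.}
\end{equation}

We choose $M$ by diagonalization. Let $A_0,A_1,\dots$ be an effective list in
which every Turing machine occurs infinitely often. We define a Turing
machine $D$ that prints one symbol in each phase $e=0,1,\dots$, and let $M$
be the machine that (M2) produces from $D$. By the recursion theorem, $D$ may
use the description of $M$. Phase $e$ has two steps.
\begin{enumerate}
\item Simulate $M$ to find the least $T_e$ such that
$\ell_0,\dots,\ell_{T_e-1}$ contains $e$ answers. This terminates, because
$D$ has already printed $e$ symbols.
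\item Run $A_e$ for $f(|w_e|)$ steps on the encoding $w_e$ of
$(16^{T_e}+1,16^{T_e})$. Print $\gt{no}$ if it has accepted, and $\gt{yes}$
otherwise.
\end{enumerate}
The first answer from time $T_e$ on is the symbol printed in phase $e$.
By~\eqref{eq:scan}, $w_e$ is a positive instance exactly when $A_e$ does not
accept it within $f(|w_e|)$ steps. So if $A_e$ decides the problem, it takes
more than $f(|w_e|)$ steps on $w_e$. The inputs $w_e$ are distinct and every
machine is listed infinitely often, which proves the theorem.
\end{proof}

\section{Cases solvable in exponential time}\label{sec:exp}

Our reduction uses plays of unbounded length and rewards for both players.
Removing either feature restores the \EXP{} bound. Part (a) below is the
backward induction with which the argument of~\cite{Pinkas} ends, with the
number of rounds now supplied as input.

\begin{theorem}\label{thm:exp}
For reachability DPBGr with ties broken in Sam's favor, with the game part of
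the input and all numbers in binary, the following problems are in \EXP:
\begin{enumerate}
\item[(a)] deciding whether Roxy can force a visit to $t$ from $(v,B_r,B_s)$
within a given number $H$ of rounds;
\item[(b)] the threshold problem for games with $r_s\equiv0$ or
$r_r\equiv0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Roxy wins within $0$ rounds exactly at $t$. She wins within $i+1$ rounds
exactly when the token is at $t$, or she has a choice such that, for every
choice of Sam, she wins within $i$ rounds from the resulting configuration.
During the first $H$ rounds no budget exceeds $\max(B_r,B_s)+HR$, where $R$
is the largest reward. The recursion can therefore be tabulated in
exponential time.

(b) Suppose that $r_s\equiv0$, so Sam never holds more than $B_s$. If Roxy
holds at least $|V|(B_s+1)$ at a vertex $u$, she wins exactly when $u$ has a
path to $t$, since she can bid $B_s+1$ along a shortest one. Treat these
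configurations as terminal. What remains is a finite reachability game of
exponential size, which we solve by iterating the recursion of (a) until it
stabilizes.

Suppose instead that $r_r\equiv0$, so Roxy never holds more than $B_r$. Form
an energy game in which the energy is Sam's budget. At a state $(u,x)$ with
$u\ne t$ and $x\le B_r$, Roxy announces a successor $u'$ and a bid $b\le x$.
If $b>0$, Sam may concede, moving to $(u',x-b)$ with weight $r_s(u')$. In any
case he may instead take an edge of weight $-b$ to an intermediate state.
There he chooses a successor $u''$ of $u$ and moves to $(u'',x)$ with weight
$r_s(u'')$. Each state $(t,x)$ has only a self-loop, of weight $-1$.

If credit $B_s$ suffices for Sam at $(v,B_r)$, then every strategy of Roxy in
the bidding game has a play that avoids $t$. Otherwise she can force negative
energy. She follows that strategy in the bidding game, treating any winning
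bid of Sam as a payment of exactly $b$. Until $t$ is reached, the energy is
at least his true budget and so is nonnegative. Hence $t$ is reached. The
energy game has exponential size and weights, so it can be solved in
exponential time~\cite{BCDGR}.
\end{proof}

\begin{corollary}
With ties broken in Sam's favor, the threshold problem for reachability DPBGr
is $\Sigma^0_1$-complete. No computable function of the instance bounds the
number of rounds that Roxy needs in the instances she wins.
\end{corollary}

\begin{proof}
Sam has finitely many choices in each round. By K\H{o}nig's lemma, a winning
strategy of Roxy therefore wins within some number $H$ of rounds. Trying
$H=0,1,\dots$ in Theorem~\ref{thm:exp}(a) puts the problem in $\Sigma^0_1$,
and the reduction of Theorem~\ref{thm:undec} gives hardness. A computable
bound on $H$ would make the problem decidable.
\end{proof}

\section{Discussion}

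Discrete poorman bidding with rewards can perform exact arithmetic on the
boundary between the two winning regions. Approximation by continuous bidding
cannot detect this, because the entire computation concerns a single coin. In
the games of Theorem~\ref{thm:undec}, Claims~\ref{clm:sam}
and~\ref{clm:roxy} show that $th_P(16)$ is $32$ if the machine halts and $33$
otherwise.

We have treated one tie-breaking rule, which is enough to refute the general
\EXP{} bound, and we make no claim about other rules. Our games contain a
vertex with no path to the target. They therefore say nothing about games in
which every vertex can reach the target, the setting of the growth strategies
of~\cite{Pinkas}. We also leave open whether thresholds can be computed up to
an additive constant.

\end{document}
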